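\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\I}{\mathbf{i}}
\newcommand{\J}{\mathbf{j}}
\newcommand{\bn}{{\bm n}}
\newcommand{\bk}{{\bm k}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\Fej}{\mathcal{M}_{\bn}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
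\DeclareMathOperator{\spec}{spec}

\title{A trace-norm proof of the Weyl distribution theorems for quaternion block multilevel Toeplitz matrix sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lailoune, Loi, and Serra-Capizzano determined the singular value distribution and, in the Hermitian case, the eigenvalue distribution of single-axis quaternion block multilevel Toeplitz sequences with an $s\times t$ Lebesgue integrable generating function. We give a short proof of their theorem in full generality, without assuming its complex counterpart. The triangle inequality gives the limit of the normalized trace norm of a Toeplitz matrix. Subtracting constants from the symbol then gives the whole distribution. No circulants, approximating classes of sequences, eigenvalue perturbation theorems, or trace inequalities for general convex functions are needed. The proof also yields an explicit error bound. For completeness, we prove the companion theorem on non-Hermitian symbols of the Tilli class from the same identities.
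\end{abstract}

\section{Introduction}\label{sec:intro}

Toeplitz matrices with quaternion entries arise in the processing of color images and other quaternion-valued signals. As in the complex case, the analysis of iterative solvers for these matrices relies on the asymptotic distribution of their eigenvalues and singular values. We refer to \cite{Zhang} for quaternion matrix theory and to \cite{LNP} for the scalar unilevel Hermitian case.

The general single-axis result is due to Lailoune, Loi, and Serra-Capizzano \cite[Thm.~4.8]{LLS}. It covers any number of levels, rectangular blocks, $L^1$ generating functions, and left, right, or sandwich Fourier kernels. Two proofs are given there. The first passes to complex matrices and quotes the complex distribution theorem of \cite{Tilli98,TZ}, which carries all the analytic work. The second uses quaternion approximating classes of sequences (a.c.s.), a block diagonalization of quaternion circulants, and a Schatten norm estimate. A self-contained proof must therefore include a proof of the complex theorem.

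The usual proofs of that theorem first treat regular symbols, by circulants or by moments, and then reach $L^1$ by a spectral perturbation argument; see \cite{TZ,BGS,BM}. A direct proof based on linear algebra, valid for more general test functions, is due to Tilli \cite{Tilli98}. The shortest route known to us uses the Berezin--Lieb inequalities \cite{Berezin,Lieb}. Camper and Mitkovski \cite{CM} follow it, in the wider setting of continuous frames, for real scalar symbols that are bounded or nonnegative. There, Jensen's inequality gives two-sided bounds for convex test functions, Vitali's theorem justifies the passage to the limit, and the Stone--Weierstrass theorem provides enough differences of convex functions.

Our observation is that one convex function suffices, and that it can be taken to be a norm. Let $T_\bn(G)$ be the complex Toeplitz matrix with symbol $G$ and $N$ block rows. The trace-norm limit
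\begin{equation}\label{eq:intro}
 \frac1N\|T_\bn(G)\|_1\longrightarrow\frac1{(2\pi)^d}\int_{\TT^d}\|G(\bt)\|_1\,d\bt
\end{equation}
is known as a consequence of the distribution theorem, but it also implies that theorem. Indeed, for Hermitian $G$, formula \eqref{eq:intro} applied to $G-cI$ is the distribution formula for the test function $|x-c|$, and three such functions combine to a hat function. Moreover, the upper bound, the lower bound, and the passage to the limit in \eqref{eq:intro} all come from the triangle inequality. Hence the three tools of the convexity proof are not needed, and symbols that are matrix-valued, indefinite, or unbounded require no extra step.

The contents of the paper are as follows.
\begin{enumerate}
\item We prove \cite[Thm.~4.8]{LLS} under its original hypotheses (Theorem~\ref{thm:main}). Beyond elementary integration and linear algebra, the only input is the density of trigonometric polynomials in $L^1$.
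\item We read off an error bound valid for every matrix size (Corollary~\ref{cor:rate}). Estimates of the convergence speed are asked for in \cite[Secs.~5 and~6]{LLS}.
\item We prove the non-Hermitian result \cite[Thm.~4.9]{LLS}, again without quoting its complex version (Theorem~\ref{thm:tilli}). Here we also use Lavrentiev's theorem on polynomial approximation.
\end{enumerate}

The separate ingredients have precedents, and our contribution is the reduction to \eqref{eq:intro} together with the short proof that results. For real scalar symbols, inequality \eqref{eq:sandwich} below is the Berezin--Lieb pair for the function $|x|$. Its upper half is a standard Toeplitz estimate \cite{ST}. Shifts of the symbol are used with the test functions $\log(x+c)$ in the proof of \cite[Thm.~1.8]{GLZ}, following \cite[Thm.~2.7.13]{Simon}. The functions $|x-c|$ are classical in majorization theory \cite{HLP}, and piecewise linear test functions are used for bounded symbols in \cite[Thm.~2.5]{ACM}. The symplectic embedding goes back to Lee \cite{Lee}, and the embedded symbol, which we recompute, is that of \cite{LLS}. In the non-Hermitian part we follow the polynomial approximation strategy of \cite{Tilli99,DNS}, with a F{\o}lner-type estimate as in \cite{BO}. We have not compared our argument line by line with that of \cite{Tilli98}.

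\paragraph{Organization of the work.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:complex} states the trace-norm lemma and its consequence for complex matrices. Section~\ref{sec:quat} contains the quaternion results, and Section~\ref{sec:concl} some final comments. Appendix~\ref{app:classical} lists the classical facts that we assume. The entire proof of the main theorem is in Appendix~\ref{app:main}, and the two complements are proved in Appendix~\ref{app:more}.

\section{Definitions and preliminary tools}\label{sec:prelim}

We identify $\TT^d=(\RR/2\pi\ZZ)^d$ with $[-\pi,\pi)^d$ and use the probability measure $d\mu=(2\pi)^{-d}d\bt$. The trace, Frobenius, and spectral norms of a complex matrix $A$ are $\|A\|_1$, $\|A\|_2$, and $\|A\|$. For a matrix-valued function and $p=1,2$ we put $\|G\|_{L^p}=(\int\|G\|_p^p\,d\mu)^{1/p}$.

\subsection{Symplectic embedding and asymptotic distributions}

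Identify $\CC$ with the real span of $1$ and $\I$ in $\HH$, so that $\J z=\overline z\,\J$ for $z\in\CC$. A quaternion matrix has a unique expression $A=Z+W\J$ with $Z,W$ complex. Its symplectic embedding is
\[
 \Phi(A)=\begin{bmatrix}Z&W\\-\overline W&\overline Z\end{bmatrix}.
\]
Since $A^*=Z^*-W^{\mathsf T}\J$, we have $\Phi(A^*)=\Phi(A)^*$. Applying $\Phi$ entrywise or blockwise, as is also done in \cite{LLS}, only reorders rows and columns, and gives the same singular values and eigenvalues.

For $A\in\CC^{q\times q}$, $B\in\CC^{a\times b}$, and continuous functions $\varphi,\psi$, set
\[
 \Sigma_\lambda(\varphi,A)=\frac1q\sum_{j=1}^q\varphi(\lambda_j(A)),\qquad
 \Sigma_\sigma(\psi,B)=\frac1{\min\{a,b\}}\sum_{j=1}^{\min\{a,b\}}\psi(\sigma_j(B)),
\]
where eigenvalues are counted with algebraic multiplicity. Both averages depend continuously on the matrix, so the integrands below are measurable. For $\bn\in\NN^d$, the notation $\bn\to\infty$ means $\min_\ell n_\ell\to\infty$.

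\begin{definition}[{Weyl distributions, \cite[Defs.~3.1 and~3.5]{LLS}}]
Let $A_\bn$ be complex matrices and let $G$ be a measurable complex matrix-valued function on $\TT^d$. We write $\{A_\bn\}\sim_\sigma G$ if
\begin{equation}\label{eq:defsv}
 \lim_{\bn\to\infty}\Sigma_\sigma(\psi,A_\bn)=\int\Sigma_\sigma(\psi,G)\,d\mu
\end{equation}
for all $\psi\in C_c([0,\infty))$. In the square case, we write $\{A_\bn\}\sim_\lambda G$ if
\begin{equation}\label{eq:defev}
 \lim_{\bn\to\infty}\Sigma_\lambda(\varphi,A_\bn)=\int\Sigma_\lambda(\varphi,G)\,d\mu
\end{equation}
for all $\varphi\in C_c(\CC)$. For quaternion matrices $A_\bn$, the same notation means that the relation holds for $\{\Phi(A_\bn)\}$.
\end{definition}

\subsection{Complex Toeplitz matrices and Fej\'er means}

Let $\Lambda_\bn=\prod_{\ell=1}^d\{0,\dots,n_\ell-1\}$, ordered lexicographically, and let $N=n_1\cdots n_d$. For $G\in L^1(\TT^d;\CC^{a\times b})$ define
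\[
 \widehat G(\bk)=\int G(\bt)e^{-\I\langle\bk,\bt\rangle}\,d\mu,\qquad
 T_\bn(G)=\bigl[\widehat G(\alpha-\beta)\bigr]_{\alpha,\beta\in\Lambda_\bn}.
\]
The map $T_\bn$ is linear, $T_\bn(G^*)=T_\bn(G)^*$, and $T_\bn(I)=I$. The Fej\'er mean of $G$ is
\begin{equation}\label{eq:fejer}
 \Fej G(\bt)=\frac1N\sum_{\alpha,\beta\in\Lambda_\bn}\widehat G(\alpha-\beta)e^{\I\langle\alpha-\beta,\bt\rangle}
 =\sum_{\bk\in\ZZ^d}\ \prod_{\ell=1}^d\Bigl(1-\frac{|k_\ell|}{n_\ell}\Bigr)_{+}\widehat G(\bk)e^{\I\langle\bk,\bt\rangle},
\end{equation}
where $x_+=\max\{x,0\}$. We put $\varepsilon_\bn(G)=\|G-\Fej G\|_{L^1}$.

When $a=b=q$, consider the block column
\[
 V(\bt)=N^{-1/2}\bigl[e^{-\I\langle\alpha,\bt\rangle}I_q\bigr]_{\alpha\in\Lambda_\bn}\in\CC^{Nq\times q}.
\]
Multiplying out the blocks gives
\begin{equation}\label{eq:V}
 V^*V=I_q,\qquad N\!\int VV^*\,d\mu=I_{Nq},\qquad
 T_\bn(G)=N\!\int VGV^*\,d\mu,\qquad \Fej G=V^*T_\bn(G)V.
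\end{equation}

\begin{remark}[Reordering of blocks]\label{rem:perm}
If $G=[G_{ij}]_{i,j=1}^2$ is partitioned into blocks, then a permutation of the rows and a permutation of the columns turn $T_\bn(G)$ into $[T_\bn(G_{ij})]_{i,j=1}^2$. The two permutations coincide when $G_{11}$ and $G_{22}$ are square.
\end{remark}

\section{Trace norms and distributions of complex Toeplitz sequences}\label{sec:complex}

The following lemma is the only estimate needed for the main theorem.

\begin{lemma}[Trace-norm limit]\label{lem:trace}
For every $G\in L^1(\TT^d;\CC^{q\times q})$ and every $\bn$,
\begin{equation}\label{eq:sandwich}
 \|\Fej G\|_{L^1}\le\frac1N\|T_\bn(G)\|_1\le\|G\|_{L^1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:limit}
 0\le\|G\|_{L^1}-\frac1N\|T_\bn(G)\|_1\le\varepsilon_\bn(G)\longrightarrow0\qquad(\bn\to\infty).
\end{equation}
\end{lemma}

By applying the lemma to shifted symbols, we recover the complex theorem of \cite{Tilli98,TZ}.

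\begin{proposition}[Complex distributions]\label{prop:complex}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] If $H\in L^1(\TT^d;\CC^{q\times q})$ is Hermitian a.e., then $\{T_\bn(H)\}\sim_\lambda H$.
\item[\textup{(b)}] If $G\in L^1(\TT^d;\CC^{a\times b})$, then $\{T_\bn(G)\}\sim_\sigma G$.
\end{enumerate}
\end{proposition}

\noindent\emph{See Appendix~\ref{app:main} for both proofs.}

\section{Single-axis quaternion Toeplitz sequences}\label{sec:quat}

\subsection{The matrices and their embedded symbols}

Fix an ordered partition $\tau=(S_L,S_R)$ of $\{1,\dots,d\}$. Either part may be empty: $S_R=\varnothing$ gives the left kernel and $S_L=\varnothing$ the right kernel. Write $\langle\bk,\bt\rangle_S=\sum_{\ell\in S}k_\ell\theta_\ell$. For $F=Z+W\J\in L^1(\TT^d;\HH^{s\times t})$, define
\[
 \widehat F^{(\tau)}(\bk)=\int e^{-\I\langle\bk,\bt\rangle_{S_L}}F(\bt)\,e^{-\I\langle\bk,\bt\rangle_{S_R}}\,d\mu,\qquad
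 T^{(\tau)}_\bn(F)=\bigl[\widehat F^{(\tau)}(\alpha-\beta)\bigr]_{\alpha,\beta\in\Lambda_\bn}.
\]
Let $r:\TT^d\to\TT^d$ change the signs of the coordinates in $S_L$. The embedded symbol is
\begin{equation}\label{eq:symbol}
 G_\tau(\bt)=\begin{bmatrix}Z(\bt)&W(r(-\bt))\\[2pt]-\overline{W(r(\bt))}&\overline{Z(-\bt)}\end{bmatrix}\in\CC^{2s\times2t}.
\end{equation}
It is integrable, and it is essentially bounded if $F$ is.

\begin{lemma}[Embedding]\label{lem:embed}
The matrices $\Phi(T^{(\tau)}_\bn(F))$ and $T_\bn(G_\tau)$ agree up to a permutation of the rows and a permutation of the columns. The two permutations coincide if $s=t$.
\end{lemma}

\noindent\emph{See Appendix~\ref{app:main} for the proof.}

\subsection{Singular value and Hermitian spectral distributions}

We can now state the main theorem, which is \cite[Thm.~4.8]{LLS}.

\begin{theorem}[Distributions for integrable generating functions]\label{thm:main}
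For every $F\in L^1(\TT^d;\HH^{s\times t})$ and every $\tau$,
\[
 \{T^{(\tau)}_\bn(F)\}\sim_\sigma G_\tau.
\]
If $s=t$ and all the matrices $T^{(\tau)}_\bn(F)$ are Hermitian, then $\{T^{(\tau)}_\bn(F)\}\sim_\lambda G_\tau$ as well.
\end{theorem}

\noindent\emph{See Appendix~\ref{app:main} for the proof.}
\smallskip

The bound in \eqref{eq:limit} does not change when a constant is subtracted from the symbol. This makes the theorem quantitative.

\begin{corollary}[Error bound]\label{cor:rate}
Let $F\in L^1(\TT^d;\HH^{s\times t})$ and $\varphi\in C_c^2(\RR)$. If $\varphi$ is even, then for every $\bn$
\[
 \Bigl|\Sigma_\sigma\bigl(\varphi,\Phi(T^{(\tau)}_\bn(F))\bigr)-\int\Sigma_\sigma(\varphi,G_\tau)\,d\mu\Bigr|
 \le\frac{\varepsilon_\bn(G_\tau)}{4\min\{s,t\}}\int_\RR|\varphi''(x)|\,dx.
\]
In the Hermitian case of Theorem~\ref{thm:main}, the same bound holds for $\Sigma_\lambda$, and $\varphi$ need not be even.
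\end{corollary}

\noindent\emph{See Appendix~\ref{app:more} for the proof.}
\smallskip

By \eqref{eq:fejer}, the bound is $O(1/\min_\ell n_\ell)$ when $F$ is a trigonometric polynomial, as in the two continuous examples of \cite[Sec.~5]{LLS}.

\subsection{Non-Hermitian symbols in the Tilli class}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. For non-Hermitian symbols we use polynomial test functions, which are also handled by \eqref{eq:V}.

\begin{lemma}[Polynomial limits]\label{lem:poly}
If $G\in L^\infty(\TT^d;\CC^{q\times q})$ and $\gamma=\operatorname{ess\,sup}\|G\|$, then $\|T_\bn(G)\|\le\gamma$. For every complex polynomial $p$, as $\bn\to\infty$,
\[
 \frac1N\tr p(T_\bn(G))\to\int\tr p(G)\,d\mu,\qquad
 \frac1N\|p(T_\bn(G))\|_2^2\to\int\|p(G)\|_2^2\,d\mu.
\]
\end{lemma}

The spectral essential range $R(G)$ is the set of $z\in\CC$ such that $\{\bt:\dist(z,\spec G(\bt))<\delta\}$ has positive measure for all $\delta>0$. The next statement is \cite[Thm.~4.9]{LLS}.

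\begin{theorem}[Spectral distribution in the Tilli class]\label{thm:tilli}
Let $F\in L^\infty(\TT^d;\HH^{s\times s})$. If $R(G_\tau)$ has empty interior and connected complement, then $\{T^{(\tau)}_\bn(F)\}\sim_\lambda G_\tau$.
\end{theorem}

\noindent\emph{See Appendix~\ref{app:more} for both proofs.}

\section{Conclusions and further questions}\label{sec:concl}

The singular value and Hermitian eigenvalue distributions of single-axis quaternion Toeplitz sequences follow from the limit of one norm. The a.c.s.\ and circulant results of \cite{LLS} keep their role in preconditioning, but the distribution theorems do not depend on them. Two directions seem natural:
\begin{itemize}
\item a similar proof for sequences with variable coefficients, since the shift argument applies to any class that is stable under subtraction of multiples of the identity;
\item error bounds in Theorem~\ref{thm:tilli}, under geometric assumptions on the spectral essential range.
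\end{itemize}

\appendix

\section{Classical results used in the paper}\label{app:classical}

The proof of Theorem~\ref{thm:main} uses the following facts. For the matrix statements, see \cite{HJ}.
\begin{enumerate}
\item[(A1)] Trigonometric polynomials are dense in $L^1(\TT^d)$.
\item[(A2)] Every complex matrix has a singular value decomposition $A=\sum_j\sigma_jx_jy_j^*$, with orthonormal families $(x_j)$ and $(y_j)$, and $\|A\|_1=\sum_j\sigma_j$ is a norm. For $A\in\CC^{a\times b}$, the Jordan--Wielandt dilation
\[
 \widetilde A=\begin{bmatrix}0&A\\A^*&0\end{bmatrix}
\]
has the eigenvalues $\pm\sigma_j$, $1\le j\le\min\{a,b\}$, together with $|a-b|$ zeros.
\end{enumerate}
Two more facts are used only for Theorem~\ref{thm:tilli}.
\begin{enumerate}
\item[(A3)] (Schur.) Every square complex matrix $A$ is unitarily similar to an upper triangular matrix. In particular, $\sum_j|\lambda_j(A)|^2\le\|A\|_2^2$.
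\item[(A4)] (Lavrentiev; see \cite[Thm.~20.5]{Rudin}.) If $K\subset\CC$ is compact, with empty interior and connected complement, then the polynomials in $z$ are uniformly dense in $C(K)$.
\end{enumerate}

\section{Proofs of the trace-norm and distribution results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
We use the identities \eqref{eq:V}. Since $V^*V=I$, we have $\|VGV^*\|_1=\|G\|_1$. The triangle inequality in $T_\bn(G)=N\int VGV^*\,d\mu$ therefore gives the right half of \eqref{eq:sandwich}.

For the left half, take a singular value decomposition $T_\bn(G)=\sum_j\sigma_jx_jy_j^*$, so that $\Fej G=\sum_j\sigma_j(V^*x_j)(V^*y_j)^*$. Every unit vector $x$ satisfies $\int\|V^*x\|^2\,d\mu=1/N$. By the triangle and Cauchy--Schwarz inequalities,
\[
 \|\Fej G\|_{L^1}\le\sum_j\sigma_j\int\|V^*x_j\|\,\|V^*y_j\|\,d\mu\le\frac1N\sum_j\sigma_j.
\]
This proves \eqref{eq:sandwich}, and one more triangle inequality gives the bounds in \eqref{eq:limit}.

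It remains to see that $\varepsilon_\bn(G)\to0$, which is Fej\'er's theorem. By \eqref{eq:sandwich}, the linear map $\Fej$ is a contraction of $L^1$. Hence $\varepsilon_\bn(G)\le2\|G-P\|_{L^1}+\varepsilon_\bn(P)$ for every matrix trigonometric polynomial $P$. The last term tends to zero by \eqref{eq:fejer}, and $\|G-P\|_{L^1}$ can be made arbitrarily small by (A1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complex}]
(a) All the eigenvalues involved are real. For $c\in\RR$ and a Hermitian matrix $A$,
\[
 \|A-cI\|_1=\sum_j|\lambda_j(A)-c|.
\]
Since $T_\bn(H-cI)=T_\bn(H)-cI$, the limit \eqref{eq:limit} for the symbol $H-cI$, divided by $q$, is exactly \eqref{eq:defev} for the function $|x-c|$. By linearity, \eqref{eq:defev} holds for the hat functions
\[
 (h-|x-c|)_+=\tfrac12|x-c-h|+\tfrac12|x-c+h|-|x-c|\qquad(h>0)
\]
and for their finite linear combinations. These include the piecewise linear interpolant on $h\ZZ$ of any $\varphi\in C_c(\RR)$, which converges uniformly to $\varphi$ as $h\to0$. A uniform change of size $\delta$ in the test function changes each average by at most $\delta$. Hence \eqref{eq:defev} holds for $\varphi$.

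(b) Given $\psi\in C_c([0,\infty))$, put $\varphi(z)=\psi(|z|)$. By (A2), every matrix $A$ of size $a\times b$ or $Na\times Nb$ satisfies
\begin{equation}\label{eq:dilation}
 (a+b)\,\Sigma_\lambda(\varphi,\widetilde A)=2\min\{a,b\}\,\Sigma_\sigma(\psi,A)+|a-b|\,\psi(0).
\end{equation}
By Remark~\ref{rem:perm}, $T_\bn(\widetilde G)$ is similar to the dilation of $T_\bn(G)$. Apply (a) to the Hermitian symbol $\widetilde G$ and use \eqref{eq:dilation} on both sides of \eqref{eq:defev}. The terms $|a-b|\psi(0)$ cancel, leaving \eqref{eq:defsv}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Put $u=\langle\bk,\bt\rangle_{S_L}$ and $v=\langle\bk,\bt\rangle_{S_R}$. Then $u+v=\langle\bk,\bt\rangle$, $u-v=\langle\bk,r(-\bt)\rangle$, and
\[
 e^{-\I u}(Z+W\J)e^{-\I v}=Ze^{-\I(u+v)}+We^{-\I(u-v)}\J.
\]
Integrate, and in the second term change variables by the measure-preserving involution $\bt\mapsto r(-\bt)$. With $Y(\bt)=W(r(-\bt))$, this gives
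\[
 T^{(\tau)}_\bn(F)=T_\bn(Z)+T_\bn(Y)\J.
\]
For any complex symbol $X$, the entrywise conjugate of $T_\bn(X)$ is generated by $\overline{X(-\bt)}$. Thus the four blocks of $\Phi(T^{(\tau)}_\bn(F))$ are generated by the four blocks of \eqref{eq:symbol}, and Remark~\ref{rem:perm} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first claim follows from Lemma~\ref{lem:embed} and Proposition~\ref{prop:complex}(b). If every $T^{(\tau)}_\bn(F)$ is Hermitian, then so are $T_\bn(G_\tau)$ and $\Fej G_\tau=V^*T_\bn(G_\tau)V$. The latter functions converge to $G_\tau$ in $L^1$ by \eqref{eq:limit}, so $G_\tau$ is Hermitian a.e. The second claim now follows from Lemma~\ref{lem:embed} and Proposition~\ref{prop:complex}(a).
\end{proof}

\section{Proofs of the error bound and of the non-Hermitian results}\label{app:more}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For an integrable Hermitian $q\times q$ symbol $H$, put
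\[
 e(\varphi)=\int\Sigma_\lambda(\varphi,H)\,d\mu-\Sigma_\lambda(\varphi,T_\bn(H)).
\]
Since $\Fej$ fixes constants, \eqref{eq:limit} gives $0\le e(|\cdot-c|)\le\varepsilon_\bn(H)/q$ for all $c\in\RR$. Integration by parts gives $\varphi(x)=\frac12\int_\RR\varphi''(c)|x-c|\,dc$. By Fubini's theorem,
\[
 |e(\varphi)|\le\frac{\varepsilon_\bn(H)}{2q}\int_\RR|\varphi''(c)|\,dc.
\]
In view of Lemma~\ref{lem:embed}, the choice $H=G_\tau$, $q=2s$ proves the Hermitian claim. For singular values, take $H=\widetilde{G_\tau}$ and use \eqref{eq:dilation} with $a=2s$, $b=2t$, $q=a+b$. The weights in \eqref{eq:fejer} are real and even, so $\Fej$ commutes with dilation and $\varepsilon_\bn(H)=2\varepsilon_\bn(G_\tau)$. The stated bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Write $T=T_\bn(G)$. For unit vectors $x,y$, the identities \eqref{eq:V} give $|x^*Ty|\le N\gamma\int\|V^*x\|\,\|V^*y\|\,d\mu\le\gamma$. Hence $\|T\|\le\gamma$.

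Consider the $L^2$ inner product $(X,Y)=\int\tr(X^*Y)\,d\mu$. By \eqref{eq:V}, both $(TV,TV)$ and $(TV,VG)$ equal $\|T\|_2^2/N$. So $TV$ is orthogonal to $VG-TV$, and
\[
 \|VG-TV\|_{L^2}^2=(VG,VG-TV)=\int\tr\bigl(G^*(G-\Fej G)\bigr)\,d\mu\le\gamma\,\varepsilon_\bn(G)\to0.
\]
Since $T$ and $G$ are bounded by $\gamma$, the identity
\[
 T^mV-VG^m=\sum_{j=0}^{m-1}T^{m-1-j}(TV-VG)G^j
\]
shows that $\|p(T)V-Vp(G)\|_{L^2}\to0$. The inner products of $V$ with $p(T)V$ and with $Vp(G)$ are $\tr p(T)/N$ and $\int\tr p(G)\,d\mu$. As $\|V\|_{L^2}^2=q$, the first limit follows. The squared norms of the same two functions are $\|p(T)\|_2^2/N$ and $\int\|p(G)\|_2^2\,d\mu$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tilli}]
Put $G=G_\tau$, $q=2s$, $T=T_\bn(G)$, and $K=R(G)$. By Lemma~\ref{lem:embed}, it suffices to prove \eqref{eq:defev} for $T$. The set $K$ is closed, and both $K$ and $\spec T$ lie in the disc $D=\{|z|\le\gamma\}$. Each point outside $K$ is the center of an open disc that misses $\spec G(\bt)$ for a.e.\ $\bt$. Countably many such discs cover $\CC\setminus K$, so $\spec G(\bt)\subset K$ a.e.

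We first show that a compact set disjoint from $K$ contains $o(N)$ eigenvalues of $T$. It is enough to find a neighborhood with this property for each $z_0\notin K$. By (A4), there is a polynomial $g$ so close to $1/(z-z_0)$ on $K$ that $h(z)=2-2(z-z_0)g(z)$ satisfies $|h|\le1/2$ on $K$. As $h(z_0)=2$, the set $U=\{|h|>1\}$ is a neighborhood of $z_0$. For every $m\ge1$, (A3) and Lemma~\ref{lem:poly} give
\begin{equation}\label{eq:outliers}
 \limsup_{\bn\to\infty}\frac{\#\{j:\lambda_j(T)\in U\}}N\le\lim_{\bn\to\infty}\frac{\|h(T)^m\|_2^2}N=\int\|h(G)^m\|_2^2\,d\mu.
\end{equation}
For a.e.\ $\bt$, a Schur form of $h(G(\bt))$ is $\Delta+B$, where $\Delta$ is diagonal with $\|\Delta\|\le1/2$, and $B$ is strictly upper triangular with $\|B\|\le C:=\operatorname{ess\,sup}\|h(G)\|_2$. In the expansion of $(\Delta+B)^m$, every product with at least $q$ factors $B$ vanishes. Therefore
\[
 \|h(G(\bt))^m\|\le\sum_{j<q}\binom mjC^j2^{j-m}\quad\text{a.e.}
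\]
The right side of \eqref{eq:outliers} thus tends to zero as $m\to\infty$, which proves the claim.

Now let $\varphi\in C_c(\CC)$ and $\delta>0$. By (A4), choose a polynomial $p$ with $|\varphi-p|<\delta$ on $K$. Then $|\Sigma_\lambda(\varphi-p,G)|\le\delta$ a.e. The set $\{z\in D:|\varphi(z)-p(z)|\ge\delta\}$ is compact and disjoint from $K$, and $\varphi-p$ is bounded on $D$. Hence $|\Sigma_\lambda(\varphi-p,T)|\le\delta+o(1)$. Since \eqref{eq:defev} holds for $p$ by Lemma~\ref{lem:poly},
\[
 \limsup_{\bn\to\infty}\Bigl|\Sigma_\lambda(\varphi,T)-\int\Sigma_\lambda(\varphi,G)\,d\mu\Bigr|\le2\delta.
\]
Letting $\delta\to0$ finishes the proof.
\end{proof}

\end{document}
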